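# A Stepsize Rule That Makes the Scaled Projected Reduced-Gradient Method Linearly Convergent for Quadratic Programs on the Simplex, with Extensions to Nondegenerate Polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract:** Tseng proved rates of at best $O(1/k)$ for his scaled projected reduced-gradient method and asked whether linear convergence is possible. We keep his search directions and change the stepsize rule. The new rule is monotone, needs a bound on the Lipschitz constant of the gradient, and retains his sublinear rates. On the unit simplex, the objective values converge linearly for every quadratic objective, without concavity, strict complementarity, or isolated stationary points. On a nondegenerate polytope, with Tseng's basis scaling, they converge at rate $O(\exp(-c\sqrt k))$ for every quadratic objective and for every concave $C^4$ objective satisfying a Lipschitzian error bound. With the same scaling, the rate is linear if the Hessian is locally Lipschitz and the iterates converge to a point satisfying the second-order sufficient condition. An example shows that the rate $1/k$ cannot be improved for exact line search, or for the Armijo rule over a range of its parameters.

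**Key words.** Linearly constrained optimization, reduced gradient, Brown–von Neumann–Nash dynamics, long steps, linear convergence, error bound.

## 1 Introduction

We study the problem

$$\max_{x\in X} f(x),\qquad X:=\{x\in\Re^n\mid Ax=b,\ x\ge0\},\tag{1}$$

where $A\in\Re^{m\times n}$, $f:\Re^n\to\Re$ is continuously differentiable, and $\nabla f$ is Lipschitz continuous on $X$ with constant $L>0$.

Let $e$ be the row vector of 1s and $y^+:=\max\{0,y\}$. When $X$ is the unit simplex, a feasible ascent direction that needs no projection onto $X$ is

$$d(x)=r(x)^+-x\,e\,r(x)^+,\qquad r(x)=\nabla f(x)-e^Tx^T\nabla f(x).$$

This is the vector field of Brown and von Neumann [3], which Bomze [1] used for quadratic $f$. Tseng [12] extended it to (1), obtaining the *scaled projected reduced-gradient* (SPRG) method. With Armijo stepsizes and under a Hölderian error bound, he proved that the objective values converge at rate $O(k^{-\omega})$, where $\omega\le1$, and $\omega=1$ for quadratic $f$ [12, Theorem 2]. He asked whether this can be improved to a linear rate.

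We know of no faster rate for these directions. For the related interior methods of [13] and [2], the rates proved there for general quadratic $f$ are also sublinear, as are those of Zhang and Stella [14] for discretized Brown–von Neumann dynamics in zero-sum games. Linear rates are known for other directions, such as gradient projection [10] and Frank–Wolfe with away steps [8]. We do not claim to outperform those methods.

We show that the SPRG method can be accelerated through its stepsizes alone. Our rule takes short constant steps and searches for a long step at scheduled iterations. It retains the rates of [12, Theorem 2]; see Theorem 1. Theorem 2 gives the following bounds on $\lim_l f(x^l)-f(x^k)$, up to a constant factor. The last column refers to the basis scaling of Section 2, under Assumption 1 below.

| Objective | Unit simplex | Nondegenerate polytope |
|---|---|---|
| any quadratic | $\exp(-ck)$ | $\exp(-c\sqrt k)$ |
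| concave and $C^4$, with a Lipschitzian error bound | $\exp(-c\sqrt k)$ | $\exp(-c\sqrt k)$ |
| $\varphi(Gx)+g^Tx$, with $\nabla^2\varphi$ negative definite and locally Lipschitz | $\exp(-ck)$ | $\exp(-c\sqrt k)$ |
| locally Lipschitz Hessian, iterates converging to a point that satisfies the second-order sufficient condition | $\exp(-ck)$ | $\exp(-ck)$ |

No entry requires strict complementarity. Theorem 3 shows that the exponent $\omega=1$ cannot be raised in [12, Theorem 2] as it stands.

The idea of following many short steps by one long step is not ours. Davis, Drusvyatskiy and Jiang [5] used it to obtain $O(\log^2(1/\epsilon))$ complexity for unconstrained gradient descent under fourth-order growth. Their analysis rests on a smooth manifold through a minimizer. Here the direction is nonsmooth, and the iterates may approach a continuum of saddle points. Our main tool is instead a contraction estimate for the curvature along the search direction (Lemma 2), which allows indefinite matrices and changes in the support of $r(x)^+$.

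Norms are Euclidean or spectral, $\operatorname{supp}u:=\{j\mid u_j\ne0\}$, and $u_J$ and $H_{JJ}$ denote a subvector and a principal submatrix. The letters $C,c$ denote positive constants that may change from line to line. They, and the constants in $O(\cdot)$, may depend on the problem and on the generated sequence, but not on $k$. As in [12], one of the following holds throughout.

**Assumption 1** *$A=\begin{bmatrix}A'\\ e\end{bmatrix}$, $b=(0,\dots,0,1)^T$, $X\neq\emptyset$, and for each $x\in X$ the columns of $A$ indexed by $\operatorname{supp}x$ span $\Re^m$.*

**Assumption 2** *The rows of $A$ are the indicator vectors of a partition of $\{1,\dots,n\}$, and $b=(1,\dots,1)^T$.*

In both cases $X$ is compact, $e^T$ is in the range of $A^T$, and the spanning condition holds. The last property implies that $X$ contains a positive point, so its affine hull is $\{x\mid Ax=b\}$. The case $m=1$ is the unit simplex. A problem satisfying Assumption 2 can be made to satisfy Assumption 1 by scaling $x$ by $1/m$ and performing row operations.

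## 2 Feasible ascent directions

The directions of [12] are built from a matrix $E(x)\in\Re^{n\times m}$ such that $AE(x)=I$ and $x$ lies in the range of $E(x)$. Put

$$\Pi(x):=I-E(x)A,\qquad r(x):=\Pi(x)^T\nabla f(x),\qquad p(x):=r(x)^+,\qquad d(x):=\Pi(x)p(x).\tag{2}$$

The following two choices comprise all those covered by [12, Theorem 2].

*Basis scaling* (under Assumption 1). A basis is a set $B$ of $m$ indices whose columns in $A$ are linearly independent. Let $E'\in\Re^{n\times(m-1)}$ have zero rows outside $B$ and satisfy $AE'=\begin{bmatrix}I\\0\end{bmatrix}$. Take $E(x)=[E'\ \ x]$, so that

$$\Pi(x)=P-xe,\qquad P:=I-E'A'.\tag{3}$$

To *select* a basis at $x$ means to choose one that maximizes $\min_{j\in B}x_j$, which can be done greedily. The maximum is a positive continuous function of $x\in X$, so it is at least some $\delta>0$. We use a basis at an iterate $x$ only if $x_j\ge\delta/2$ for all $j\in B$. When $m=1$ we have $P=I$, and by convention $B=\emptyset$ and no selection ever takes place.

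*Affine scaling* (under either assumption). Take

$$E(x)=\operatorname{diag}(x)A^T\big(A\operatorname{diag}(x)A^T\big)^{-1}.$$

Under Assumption 2 this is the block scaling of [12, Section 2.3]. For $m=1$ it coincides with the basis scaling.

For either scaling, with the basis held fixed, $\Pi$ is Lipschitz continuous on $X$. Let $\Gamma\ge1$ bound $\|\Pi(x)\|$ over $X$ and over all bases; on the simplex one can take $\Gamma=\sqrt n$. Fix

$$0<a\le 1/(L\Gamma^2).$$

For twice continuously differentiable $f$, let $W(x):=\Pi(x)^T\nabla^2f(x)\Pi(x)$. Since $A\Pi(x)=0$, we have $a\|W(x)\|\le1$ on $X$.

Part (a) of the next lemma is from [12].

**Lemma 1** *Let $x\in X$, write $r,p,d$ for the vectors in (2), and let $\mu:=\|p\|$. The following hold with constants independent of $x$.*

**(a)** *$Ad=0$, $x^Tr=0$, $\nabla f(x)^Td=\mu^2$, $\|d\|\le\Gamma\mu$, and $\nabla f(x)^T(y-x)\le C\mu$ for all $y\in X$.*

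**(b)** *If $\mu>0$, then $\bar\alpha:=\max\{\alpha\mid x+\alpha d\in X\}$ satisfies $c/\mu\le\bar\alpha\le C/\mu$.*

**(c)** *If $\nabla^2f$ is locally Lipschitz, $x':=x+ad\in X$, and the basis (if any) is unchanged, then $r(x')=r+aW(x)p+O(\mu^2)$.*

**Proof.** (a). We have $A\Pi(x)=0$ and $\Pi(x)E(x)=0$. Hence $Ad=0$, $E(x)^Tr=0$, and $x^Tr=0$. Moreover, $\nabla f(x)^Td=r^Tp=\mu^2$ and $\nabla f(x)^T(y-x)=r^Ty\le p^Ty$.

(b). For every $j$,

$$|d_j-p_j|\le Cx_j\mu.\tag{4}$$

This follows from the form of $E(x)$, except for basic indices, where it follows from $x_j\ge\delta/2$. Thus $d_j\ge-Cx_j\mu$, which gives the lower bound. Part (a) with $y=x+\bar\alpha d$ gives $\bar\alpha\mu^2\le C\mu$.

(c). Since $x^Tr=0$, we have $\sum_jx_j|r_j|=2x^Tp$. By (4), $\sum_j|d_jr_j|=O(\mu^2)$. For the basis scaling, the only possibly nonzero entry of $E(x')^Tr$ is $a\,d^Tr$. For the affine scaling, $A\operatorname{diag}(x)r=0$, so

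$$E(x')^Tr=a\big(A\operatorname{diag}(x')A^T\big)^{-1}A\operatorname{diag}(d)r.$$

In both cases $\Pi(x')^Tr=r+O(\mu^2)$. Since $\Pi(x')^TA^T=0$,

$$r(x')=\Pi(x')^T\big(r+\nabla f(x')-\nabla f(x)\big).$$

Now use $\nabla f(x')-\nabla f(x)=a\nabla^2f(x)\Pi(x)p+O(\mu^2)$ and $\Pi(x')=\Pi(x)+O(\mu)$. ∎

## 3 A stepsize rule with occasional long steps

Given any $x^0\in X$, the method generates

$$x^{k+1}=x^k+\alpha^kd^k,$$

where $r^k,p^k,d^k,\mu_k,\bar\alpha^k$ denote the quantities of Lemma 1 at $x^k$. If $\mu_k=0$, then $x^k$ is stationary and the method stops. We therefore assume $\mu_k>0$ for all $k$.

Fix $s\in(0,1]$ and $\beta,\sigma\in(0,1)$. The Armijo stepsize $\alpha_A^k$ used in [12] is the largest $\alpha\in\{s\bar\alpha^k\beta^i\}_{i=0,1,\dots}$ such that

$$f(x^k+\alpha d^k)\ge f(x^k)+\sigma\alpha\mu_k^2.\tag{5}$$

Let $\mathcal K$ consist of the powers of 2, together with the perfect squares lying in one of the intervals $[2^i,\tfrac32 2^i]$, $i=0,1,\dots$.

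**Stepsize rule.**

- If $k\notin\mathcal K$, take $\alpha^k=\min\{a,\bar\alpha^k\}$.
- If $k\in\mathcal K$, take whichever of the following three stepsizes gives the largest value of $f$:

$$\alpha_A^k,\qquad \bar\alpha^k,\qquad \min\{\bar\alpha^k,\,1/(ep^k)\}.$$

With the basis scaling and $m>1$, a basis is selected at $x^0$ and at $x^{k+1}$ for each $k\in\mathcal K$. At any other iterate the basis is kept, unless some basic variable has fallen below half of the value it had at the last selection. In that event a basis is selected anew, and we call the selection *forced*. Iteration $k$ is *plain* if $k\notin\mathcal K$ and there is no forced selection at $x^{k+1}$.

Only $O(\sqrt k)$ of the first $k$ iterations evaluate $f$. The rule needs a bound on $L\Gamma^2$, which the Armijo rule does not. It uses no second derivatives, error bound constants, or knowledge of the limiting objective value.

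The reason for the rule can be seen from (4). A variable with $r_j<0$ changes by a factor $1+O(\alpha\mu)$, so stepsizes of order $1/\mu$ are needed to reduce it quickly. Such stepsizes satisfy (5) if the curvature $-d^T\nabla^2f\,d$ is at most $O(\mu^3)$, whereas in general it is of order $\mu^2$. We will show that a run of short steps reduces the curvature to the required level.

## 4 Global convergence

Let $R(x):=\mathrm P_X[x+\nabla f(x)]-x$, where $\mathrm P_X$ is the projection onto $X$, and let $\bar X:=\{x\in X\mid R(x)=0\}$ be the set of stationary points. For each $\bar x\in\bar X$ there is a unique vector of the form $\bar r=\nabla f(\bar x)-A^T\bar\lambda$ with $\bar r\le0$ and $\bar r^T\bar x=0$. The point $\bar x$ is *strictly complementary* if $\bar x-\bar r>0$.

Since $X$ is compact, the following is equivalent to [12, Assumption 3].

**Assumption 3** *The function $f$ takes finitely many values on $\bar X$. There exist $\tau>0$ and $\gamma\in(0,1]$ such that $\operatorname{dist}(x,\bar X)\le\tau\|R(x)\|^\gamma$ for all $x\in X$ with $\|R(x)\|$ sufficiently small.*

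We call the error bound *Lipschitzian* when $\gamma=1$. Every quadratic $f$ satisfies Assumption 3 with $\gamma=1$ [9, 10]. We first check, by the argument of [12], that the new rule keeps the known rates.

**Theorem 1** *Let $\{x^k\}$ be generated as in Section 3, with either scaling. Then $x^k\in X$,*

$$f(x^{k+1})-f(x^k)\ge c\mu_k^2,\qquad \|R(x^k)\|^2\le C\mu_k,\tag{6}$$

*and every cluster point is stationary. Put $\bar v:=\lim_kf(x^k)$ and $\varepsilon_k:=\bar v-f(x^k)$. Under Assumption 3,*

$$\varepsilon_k=O(\mu_k^{2\bar\gamma}),\qquad \varepsilon_k=O(k^{-\omega}),$$

*where $\bar\gamma=\gamma/2$ and $\omega=\bar\gamma/(1-\bar\gamma)$. If, in addition, all stationary points are strictly complementary, one can take $\bar\gamma=\min\{\gamma,1/2\}$.*

**Proof.** Feasibility holds because $\alpha^k\le\bar\alpha^k$. For $0\le\alpha\le\bar\alpha^k$, Lemma 1(a) gives

$$f(x^k+\alpha d^k)-f(x^k)\ge\alpha(1-\alpha L\Gamma^2/2)\mu_k^2.$$

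Thus an iteration $k\notin\mathcal K$ gains at least $\alpha^k\mu_k^2/2$. An iteration $k\in\mathcal K$ gains at least $\sigma\alpha_A^k\mu_k^2$, where

$$\alpha_A^k\ge\min\{s\bar\alpha^k,\ 2\beta(1-\sigma)/(L\Gamma^2)\}.$$

Since $\{\mu_k\}$ is bounded, Lemma 1(b) gives $\inf_k\bar\alpha^k>0$. This proves the first inequality in (6). The second follows from $\|R(x)\|^2\le\nabla f(x)^TR(x)$ and Lemma 1(a). Hence $\mu_k\to0$ and $R(x^k)\to0$, so cluster points are stationary.

Let Assumption 3 hold, and let $\bar x^k$ be a point of $\bar X$ nearest to $x^k$. Then $f(\bar x^k)\to\bar v$, so $f(\bar x^k)=\bar v$ for large $k$. Therefore

$$\varepsilon_k\le\nabla f(x^k)^T(\bar x^k-x^k)+\tfrac L2\|\bar x^k-x^k\|^2\le C\big(\mu_k+\|R(x^k)\|^{2\gamma}\big).$$

By (6), this is $O(\mu_k^\gamma)$. If all stationary points are strictly complementary, then $\|R(x^k)\|=O(\mu_k)$ by [12, Lemma 2(c)], applied to each of the finitely many bases. In both cases $\varepsilon_k=O(\mu_k^{2\bar\gamma})$, so (6) yields $\varepsilon_{k+1}\le\varepsilon_k-c\varepsilon_k^{1+1/\omega}$. By convexity of $t\mapsto t^{-1/\omega}$, we get $\varepsilon_{k+1}^{-1/\omega}\ge\varepsilon_k^{-1/\omega}+c/\omega$, and the rate follows. ∎

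## 5 Linear and root-exponential convergence rates

A stationary point $\bar x$ satisfies the *second-order sufficient condition* if

$$z^T\nabla^2f(\bar x)z<0\quad\text{whenever } z\ne0,\ \ Az=0,\ \ \bar r^Tz=0,\ \text{ and } z_j\ge0\text{ for all }j\notin\operatorname{supp}\bar x.\tag{7}$$

**Assumption 4** *One of the following cases holds. The basis scaling is used in cases (i)–(iii), and either scaling in case (iv).*

**(i)** *$f$ is quadratic.*

**(ii)** *$f$ is concave and $C^4$ on $\Re^n$, and Assumption 3 holds with $\gamma=1$.*

**(iii)** *$f(x)=\varphi(Gx)+g^Tx$, where the matrix $G$ and vector $g$ are arbitrary, and $\nabla^2\varphi$ is everywhere negative definite and locally Lipschitz.*

**(iv)** *$\nabla^2f$ is locally Lipschitz, and $\{x^k\}$ converges to a point $\bar x$ satisfying (7).*

For example, case (iv) holds whenever $f$ is strongly concave with a locally Lipschitz Hessian.

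### 5.1 A contraction estimate

The key lemma concerns a recursion of the form found in Lemma 1(c).

**Lemma 2** *Let $M>0$, let $F$ be symmetric with $\|F\|\le3/2$, and put $q(u):=-u^TFu$. Suppose that*

$$q(u)\le M\|(Fu)_{\operatorname{supp}u}\|^2\qquad\forall u\ge0.\tag{8}$$

*Then there is $\rho_0\in(0,1)$, depending only on $M$, such that for all vectors $r,\xi$, the vectors $p:=r^+$ and $\hat p:=(r+Fp+\xi)^+$ satisfy*

$$q(\hat p)\le\rho_0\,q(p)+5\|\xi\|^2.$$

**Proof.** Let $h:=Fp+\xi$ and $\Delta:=\hat p-p$. Each $\Delta_j$ lies between $0$ and $h_j$, so $h^T\Delta\ge\|\Delta\|^2$. Hence

$$\begin{aligned}q(p)-q(\hat p)&=2\Delta^T(h-\xi)+\Delta^TF\Delta\\&\ge\tfrac12\|\Delta\|^2-2\|\xi\|\|\Delta\|\\&\ge\tfrac14\|\Delta\|^2-4\|\xi\|^2.\end{aligned}\tag{9}$$

Next we bound $q(\hat p)$ in terms of $\eta:=\|\Delta\|+\|\xi\|$. Write $\hat p=u+w$, where $u$ agrees with $\hat p$ on $\operatorname{supp}p$ and vanishes elsewhere. Then $u,w\ge0$. The vectors $u-p$ and $w$ have disjoint supports and sum to $\Delta$, so each has norm at most $\|\Delta\|$.

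For $j\in\operatorname{supp}u$, both $p_j$ and $\hat p_j$ are positive, so $h_j=\Delta_j$. Since $Fu=h-\xi+F(u-p)$, this gives

$$\|(Fu)_{\operatorname{supp}u}\|\le\tfrac52\eta.$$

For $j\in\operatorname{supp}w$, we have $r_j\le0<r_j+h_j$, so $h_j>0$. Thus

$$w^TFu\ge-w^T\xi+w^TF(u-p)\ge-\tfrac32\eta^2.$$

By (8),

$$q(\hat p)=q(u)-2w^TFu-w^TFw\le\big(\tfrac{25}4M+\tfrac92\big)\eta^2\le M_1(\|\Delta\|^2+\|\xi\|^2),$$

where $M_1:=13M+9$. Using (9) to eliminate $\|\Delta\|^2$, we obtain

$$q(\hat p)\le4M_1\big(q(p)-q(\hat p)\big)+17M_1\|\xi\|^2.$$

The claim follows with $\rho_0=4M_1/(1+4M_1)$. ∎

Every symmetric matrix satisfies (8) for some $M$. Indeed, if $J=\operatorname{supp}u$ and $\dagger$ denotes the pseudoinverse, then

$$u^TFu=(Fu)_J^T\,(F_{JJ})^\dagger\,(Fu)_J.\tag{10}$$

### 5.2 Curvature along the search direction

The constant obtained from (10) need not stay bounded as the matrix varies, so we cannot simply take $F=aW(x^k)$. The next lemma replaces $W(x^k)$ by matrices for which the constant is uniform. Let

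$$y^k:=x^k+d^k/(ep^k).$$

For the basis scaling, (3) gives $y^k=Pp^k/(ep^k)$. Note also that $\mu_k\le ep^k\le\sqrt n\,\mu_k$.

**Lemma 3** *Under Assumption 4, $\varepsilon_k=O(\mu_k)$. Moreover, there exist $\nu\in\{\frac12,1\}$, $M>0$, an index set $Z$, and a bounded sequence of symmetric matrices $H_k$ such that, with*

$$S_k:=\max\{0,-(p^k)^TH_kp^k\},$$

*the following hold for all large $k$.*

**(a)** *$\operatorname{supp}p^k\subseteq Z$, and $-u^TH_ku\le M\|(H_ku)_{\operatorname{supp}u}\|^2$ for all $u\ge0$ supported in $Z$.*

**(b)** *If iteration $k$ is plain and $J:=\operatorname{supp}p^k\cup\operatorname{supp}p^{k+1}$, then*

$$\|(W(x^k)-H_k)_{JJ}\|=O(\mu_k^\nu),\qquad S_{k+1}\le(1+o(1))\max\{0,-(p^{k+1})^TH_kp^{k+1}\}.$$

**(c)** *$(d^k)^T\nabla^2f(x^k+\alpha d^k)d^k\ge-C(S_k+\mu_k^3)$ for all $\alpha\in[0,\bar\alpha^k]$.*

**(d)** *With the basis scaling in cases (i), (iii) and (iv), we have $\nu=1$, and $\bar v-f(y^k)\le CS_k/\mu_k^2$ whenever $y^k\in X$. With this scaling in case (iv), also $\|y^k-\bar x\|^2\le CS_k/\mu_k^2$.*

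**(e)** *In case (iv), $\|x^k-\bar x\|^2=O(\mu_k)$. If, in addition, the affine scaling is used and $\bar x$ is strictly complementary, then $\nu=1$ and $\|d^k\|^2=O(S_k+\mu_k^4)$.*

**Proof.** We take $k$ large and usually omit it from the notation. By Lemma 1(b), $\bar\alpha^k\to\infty$, so a plain iteration has stepsize $a$. Lemma 1(c) then gives $r^{k+1}-r^k=O(\mu)$. For each $j\in J$, one of $r_j^k,r_j^{k+1}$ is positive. Thus, at plain iterations,

$$r_J=O(\mu).\tag{11}$$

*Case (i).* Theorem 1 with $\gamma=1$ gives $\varepsilon=O(\mu)$. Homogenizing $f-\bar v$, we find a symmetric $Q$ such that $f(x)-\bar v=\frac12x^TQx$ whenever $ex=1$. Take $Z=\{1,\dots,n\}$ and $H_k=P^TQP$, where $P$ belongs to the current basis. There are finitely many such matrices, so (10) gives (a).

Since $e\Pi(x)=0$, we have $r=\Pi(x)^TQx$ and $W(x)=\Pi(x)^TQ\Pi(x)$. By (3) and $x^TQx=-2\varepsilon$,

$$r=P^TQx+2\varepsilon e^T,\qquad W(x)=H_k-re-e^Tr^T+2\varepsilon e^Te.$$

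Together with (11) and $H_{k+1}=H_k$ at plain iterations, this gives (b) with $\nu=1$. It also gives

$$d^T\nabla^2f\,d=p^TW(x)p\ge-S_k-2\mu^2\,ep,$$

which proves (c). Finally, $f(y^k)-\bar v=p^TH_kp/(2(ep)^2)$, which proves (d).

*Common setting for cases (ii)–(iv).* Let $\bar x$ be the limit in case (iv) and any maximizer otherwise, so that $f(\bar x)=\bar v$. In case (iv), put $G=I$, $\varphi=f$ and $g=0$. In case (ii), let $G$ be the orthogonal projector onto $\mathcal L^\perp$, where $\mathcal L:=\operatorname{span}(\bar X-\bar x)$. Define

$$Z:=\{j\mid\bar r_j=0\},\qquad t:=G(x-\bar x),\qquad \ell:=-\bar r^Tx\ge0,\qquad K:=G\Pi(\bar x).$$

For the basis scaling, $\Pi(\bar x)$ means $P-\bar xe$ with the current basis, and $G\Pi(x)=K-te$. For either scaling, $G\Pi(x)=K+O(\|t\|)$.

We will show that $\varepsilon=O(\mu)$, $\|t\|^2=O(\mu)$ and $r^k\to\bar r$. We will also choose bounded symmetric matrices $D_k$, with $D_{k+1}-D_k\to0$ along plain iterations, such that $H_k:=K^TD_kK$ satisfies

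$$-u^TH_ku\ge c\|Ku\|^2\qquad\text{for all }u\ge0\text{ supported in }Z.\tag{12}$$

These facts have three consequences.

First, they imply (a). The inclusion $\operatorname{supp}p\subseteq Z$ follows from $r^k\to\bar r$. Given $u$ as in (12), choose $u'$ supported in $\operatorname{supp}u$ with $Ku'=Ku$ and $\|u'\|\le C\|Ku\|$. The constant is uniform because there are finitely many bases and supports. Then

$$c\|Ku\|^2\le-u^TH_ku=-(u')^TH_ku\le C\|Ku\|\,\|(H_ku)_{\operatorname{supp}u}\|,$$

which gives the inequality in (a) with $M=C^2/c$.

Second, they imply the last inequality in (b), because at plain iterations $|u^T(H_{k+1}-H_k)u|\le o(1)\|Ku\|^2$.

Third, since $Gd=Kp+O(\mu\|t\|)$, they imply

$$\|Kp\|^2=O(S_k),\qquad\|Gd\|^2=O(S_k+\mu^2\|t\|^2).\tag{13}$$

*Cases (iii) and (iv).* Let $\psi(t):=\varphi(G\bar x+t)-\varphi(G\bar x)-\nabla\varphi(G\bar x)^Tt$. On $X$,

$$f(x)=\bar v-\ell+\psi(t),\qquad\nabla f(x)=\nabla f(\bar x)+G^T\nabla\psi(t).$$

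Both $t$ and $\ell$ tend to zero along the iterates. This is immediate in case (iv), and in case (iii) it follows from $\varepsilon\ge\ell+c\|t\|^2$. Take $D_k:=\nabla^2\psi(t)$, which converges to $\nabla^2\psi(0)$.

We have $-t^T\nabla^2\psi(0)t\ge c\|t\|^2-C\ell^2$. In case (iii) this follows from negative definiteness. In case (iv), (7) and compactness show that, for large $C$, the form $-z^T\nabla^2f(\bar x)z+C(\bar r^Tz)^2$ has a positive minimum over the unit feasible directions $z$ at $\bar x$. Consequently, for large $k$,

$$-t^T\nabla\psi(t)\ge c\|t\|^2-C\ell^2.\tag{14}$$

Lemma 1(a) gives $\ell-t^T\nabla\psi(t)=\nabla f(x)^T(\bar x-x)\le C\mu$. Hence $\ell+\|t\|^2=O(\mu)$, and so $\varepsilon=O(\mu)$. This also proves the first claim of (e).

For the affine scaling, $E(\bar x)^T\bar r=0$. Thus $r(\bar x)=\Pi(\bar x)^T\bar r=\bar r$, and $r-\bar r=O(\|t\|)$. For the basis scaling, $\ell\to0$ and the lower bound on the basic variables imply $B\subseteq Z$. Hence $P^T\bar r=\Pi(\bar x)^T\bar r=\bar r$, and

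$$r=\bar r+\ell e^T+(K-te)^T\nabla\psi(t)=\bar r+K^TD_kt+O(\mu).\tag{15}$$

For either scaling, $r^k\to\bar r$.

In case (iii), (12) is immediate. In case (iv), let $z:=\Pi(\bar x)u=Ku$. Then $Az=0$ and $\bar r^Tz=\bar r^Tu=0$. If $\bar x_j=0$, then $j$ is not basic for large $k$ and row $j$ of $E(\bar x)$ vanishes, so $z_j=u_j\ge0$. Thus (12) follows from (7) and $D_k\to\nabla^2f(\bar x)$.

Since $W(x)=(G\Pi(x))^TD_k\,G\Pi(x)$, we have $W(x)-H_k=O(\|t\|)$. This proves (b) with $\nu=\frac12$. For the basis scaling, more precisely,

$$W(x)=H_k-(K^TD_kt)e-e^T(K^TD_kt)^T+O(\mu).$$

By (11), (15) and $J\subseteq Z$, we have $(K^TD_kt)_J=O(\mu)$, so we can take $\nu=1$.

Part (c) follows from (13), because $\nabla^2f=G^T\nabla^2\psi\,G$. For (d), note that $\bar r^Ty^k=\bar r^Tp/(ep)=0$ and $G(y^k-\bar x)=Kp/(ep)$. For feasible $y^k$ this gives $\bar v-f(y^k)=-\psi(Kp/(ep))$. Both estimates in (d) now follow from (13).

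To finish (e), let $\bar x$ be strictly complementary and use the affine scaling. Then $\bar x_Z>0$, so $\sum_jx_j|r_j|=2x^Tp$ gives $r_Z=O(\mu)$. For $j\notin Z$, we have $t_j=x_j=O(\ell)=O(\mu)$. Since $At=0$ and $r-\bar r=O(\|t\|)$, it follows that

$$t^T\nabla\psi(t)=t^T(r-\bar r)=O(\mu\|t\|).$$

By (14), $\|t\|^2=O(\mu\|t\|+\mu^2)$, so $\|t\|=O(\mu)$. Hence we can take $\nu=1$, and (13) gives the bound on $\|d\|^2$.

*Case (ii).* Here $\bar X$ is the convex set of maximizers, and $\nabla f$ is constant on it [11]. In particular, $\bar r^Ty=0$ for all $y\in\bar X$. Differentiating $\nabla f$ once and twice along $\mathcal L$ in the relative interior of $\bar X$, and using continuity, gives

$$\nabla^2f(y)z=0,\qquad\nabla^3f(y)[z,z,\cdot]=0\qquad\forall y\in\bar X,\ z\in\mathcal L.\tag{16}$$

For $x\in X$, the step from $x$ to $x+\min\{1,1/L\}R(x)$ increases $f$ by at least $c\|R(x)\|^2$. By the error bound, $\bar v-f(x)\ge c\operatorname{dist}(x,\bar X)^2$ for $x\in X$ near $\bar X$. So, if $z$ is a feasible direction at $y\in\bar X$ with $\bar r^Tz=0$, a Taylor expansion gives

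$$-z^T\nabla^2f(y)z\ge c\limsup_{\alpha\downarrow0}\alpha^{-2}\operatorname{dist}(y+\alpha z,\bar X)^2\ge c\|Gz\|^2.\tag{17}$$

We claim that $\bar X=\{x\in X\mid G(x-\bar x)=0\}$. Take $x$ in the right-hand set, let $y$ be its projection onto $\bar X$, and put $z:=x-y\in\mathcal L$. Then $\bar r^Tz=0$ and $\operatorname{dist}(y+\alpha z,\bar X)=\alpha\|z\|$, so (16) and (17) force $z=0$. This proves the claim. Hoffman's error bound for linear systems [7] now gives

$$\operatorname{dist}(x',\bar X)\le C\|G(x'-\bar x)\|\qquad\forall x'\in X.\tag{18}$$

By concavity and Lemma 1(a), $\varepsilon=O(\mu)$. Let $\bar x^k$ be the projection of $x^k$ onto $\bar X$. Then $\|t\|^2\le\|x^k-\bar x^k\|^2=O(\mu)$. Take $D_k:=\nabla^2f(\bar x^k)$. Since projection is nonexpansive, $D_{k+1}-D_k\to0$ along plain iterations.

By (16), $D_k=GD_kG$. Also $G\Pi(\bar x^k)=K$, so $H_k=W(\bar x^k)$, computed with the current basis. This gives the first estimate in (b) with $\nu=\frac12$.

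For large $k$ we have $\bar x^k_B>0$. Hence $B\subseteq Z$ and $\Pi(\bar x^k)^T\nabla f(\bar x^k)=\Pi(\bar x^k)^T\bar r=\bar r$, so $r^k\to\bar r$. For $u\ge0$ supported in $Z$, the vector $z=\Pi(\bar x^k)u$ is a feasible direction at $\bar x^k$ with $\bar r^Tz=0$, exactly as in case (iv). Thus (17) gives (12).

Finally, let $x'=x+\alpha d\in X$ with $\alpha\ge0$. Split $d=(I-G)d+Gd$ and expand $\nabla^2f$ about the projection of $x'$ onto $\bar X$. Since $f$ is $C^4$, (16) yields

$$|d^T\nabla^2f(x')d|\le C\big(\operatorname{dist}(x',\bar X)^2\mu^2+\|Gd\|^2\big).$$

By (18) and Lemma 1(b), $\operatorname{dist}(x',\bar X)\le C(\|t\|+\|Gd\|/\mu)$. Now (13) proves (c). ∎

We next iterate Lemma 2 along a run of short steps. The proof also tracks $\|r^+\|$, whose square is the classical Lyapunov function for the Brown–von Neumann dynamics [3, 6].

**Lemma 4** *Under Assumption 4, there exist $\rho\in(0,1)$ and $C_1>0$ with the following property. If $k'$ is sufficiently large and iterations $k',\dots,k-1$ are plain, then*

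$$S_k\le C_1\mu_k^{2+2\nu}+\rho^{\,k-k'}.$$

**Proof.** Put $\zeta:=2+2\nu$. Consider a plain iteration $l$, with $l$ large, and let $J=\operatorname{supp}p^l\cup\operatorname{supp}p^{l+1}$ and $F:=a(H_l)_{JJ}$. By Lemmas 1(c) and 3(b),

$$r_J^{l+1}=r_J^l+Fp_J^l+\xi,\qquad\|\xi\|=O(\mu_l^{1+\nu}),\qquad\|F\|\le1+o(1).\tag{19}$$

By Lemma 3(a), $F$ satisfies (8) with constant $M/a$. Lemma 2 and the last inequality of Lemma 3(b) therefore give constants $\rho_1\in(0,1)$ and $C_2>0$ such that

$$S_{l+1}\le\rho_1S_l+C_2\mu_l^\zeta.\tag{20}$$

Since $\mu_l\mu_{l+1}\ge(p^l)^Tr^{l+1}$, (19) also gives $\mu_{l+1}/\mu_l\ge1-aS_l/\mu_l^2-O(\mu_l^\nu)$. Using $\theta^\zeta\ge1+\zeta(\theta-1)$ for $\theta\ge0$, we obtain

$$\mu_{l+1}^\zeta\ge(1-o(1))\mu_l^\zeta-\zeta a\mu_l^{2\nu}S_l.\tag{21}$$

Let $\rho:=(1+\rho_1)/2$ and $C_1:=2C_2/(1-\rho)$, so that $C_1-C_2>\rho C_1$. By (20) and (21), for large $l$,

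$$S_{l+1}-C_1\mu_{l+1}^\zeta\le(\rho_1+o(1))S_l-(C_1-C_2-o(1))\mu_l^\zeta\le\rho\,(S_l-C_1\mu_l^\zeta).$$

Iterate this inequality, and note that $S_{k'}=O(\mu_{k'}^2)$ is at most 1 for large $k'$. ∎

### 5.3 Main result

**Theorem 2** *Let $\{x^k\}$ be generated as in Section 3, let Assumption 4 hold, and let $\varepsilon_k=\bar v-f(x^k)$, where $\bar v=\lim_lf(x^l)$.*

**(a)** *There exist $C,c>0$ such that $0\le\varepsilon_k\le C\exp(-c\sqrt k)$ for all $k$.*

**(b)** *There exist $C,c>0$ such that $0\le\varepsilon_k\le C\exp(-ck)$ for all $k$ in each of the following situations:*

1. *case (i) or (iii), when $X$ is the unit simplex;*
2. *case (iv) with the basis scaling;*
3. *case (iv) with the affine scaling, when $\bar x$ is strictly complementary.*

*Bounds of the same respective forms hold for $\mu_k$ and $\|R(x^k)\|$, and in case (iv) for $\|x^k-\bar x\|$.*

**Proof.** Let $k\in\mathcal K$ be large, let $k'-1$ be the preceding element of $\mathcal K$, and put $T:=k-k'$. Let $\rho$ be as in Lemma 4. We distinguish three types of $k$.

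*Type I: a forced selection occurs at one of $x^{k'+1},\dots,x^k$.* Some variable has then moved by more than $\delta/2$, so $a\Gamma\sum_{l=k'}^{k-1}\mu_l\ge\delta/2$. By Lemma 3, $\mu_l\ge c\varepsilon_l\ge c\varepsilon_k$ for these $l$. Hence (6) gives

$$\varepsilon_{k'}-\varepsilon_k\ge c\sum_{l=k'}^{k-1}\mu_l^2\ge c\,\varepsilon_k.$$

*Type II: there is no such selection, and $\mu_k^4<\rho^T$.* Then $\varepsilon_k\le C\mu_k\le C\rho^{T/4}$.

*Type III: there is no such selection, and $\mu_k^4\ge\rho^T$.* Lemma 4 gives

$$S_k=O(\mu_k^{2+2\nu}).\tag{22}$$

In particular $S_k=O(\mu_k^3)$. By Lemma 3(c),

$$f(x^k+\alpha d^k)\ge f(x^k)+\alpha\mu_k^2-C\alpha^2\mu_k^3\qquad\forall\alpha\in[0,\bar\alpha^k].$$

Thus (5) holds for all feasible $\alpha\le(1-\sigma)/(C\mu_k)$. With Lemma 1(b), this gives $\alpha_A^k\ge c/\mu_k$. Since $\alpha_A^k$ is one of the three candidates,

$$\varepsilon_k-\varepsilon_{k+1}\ge c\mu_k.\tag{23}$$

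As $\varepsilon_k=O(\mu_k)$, the error decreases by a fixed factor.

Since $\{\varepsilon_k\}$ is decreasing, the three types together give a constant $\vartheta\in(0,1)$ such that

$$\varepsilon_{k+1}\le\max\{\vartheta\varepsilon_{k'},\ C\rho^{T/4}\}.\tag{24}$$

(a). For large $i$, the interval $[2^i,\frac322^i]$ contains at least $1+2^{i/2}/5$ perfect squares. Consecutive ones are consecutive elements of $\mathcal K$, with $T\ge2\cdot2^{i/2}$. Applying (24) to them in turn gives

$$\varepsilon_{2^{i+1}}\le\max\big\{\vartheta^{2^{i/2}/5}\varepsilon_0,\ C\rho^{2^{i/2}/2}\big\}.$$

Monotonicity of $\{\varepsilon_k\}$ proves (a).

(b). In all three situations, Type I does not occur for large $k$: either there are no selections, or $\{x^k\}$ converges. Moreover $\nu=1$, so $S_k=O(\mu_k^4)$ for $k$ of Type III, by (22).

Consider situations 1 and 2, and let $k$ be large and of Type III. We check that $y^k\in X$. On the simplex, $y^k=p^k/(ep^k)\ge0$. In situation 2, the nonbasic components of $y^k$ are $p^k_j/(ep^k)\ge0$. Its basic components are positive, because $\|y^k-\bar x\|=O(\mu_k)$ by Lemma 3(d), $x^k\to\bar x$, and the basic components of $x^k$ are at least $\delta/2$. Hence $1/(ep^k)$ is a candidate stepsize. Lemma 3(d) and (23) now give

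$$\varepsilon_{k+1}\le\bar v-f(y^k)\le C\mu_k^2\le C\varepsilon_k^2.\tag{25}$$

In situation 3, let $k$ be large and of Type III. Lemma 3(e) gives $\|d^k\|^2=O(\mu_k^4)$. For $0\le\alpha\le\bar\alpha^k$, Lemma 1 yields

$$\nabla f(x^k+\alpha d^k)^Td^k\ge\mu_k^2-L\bar\alpha^k\|d^k\|^2\ge\mu_k^2-C\mu_k^3>0.$$

Therefore $\alpha^k=\bar\alpha^k$, and some positive variable $x_j$ becomes zero. Since $x^k\to\bar x$, we have $\bar x_j=0$, and so $\bar r_j<0$. Then $p_j^l=0$ at all later iterations, so by (4) this variable stays zero. Hence Type III occurs only finitely often.

Now take $k=2^{i+1}$, for which $T\ge2^{i-1}-1$, and put $\eta_i:=\varepsilon_{2^i+1}$. In all three situations, for large $i$, either $k$ is of Type II or (25) holds. Thus, for some constant $C_3$,

$$\eta_{i+1}\le C_3\max\{\eta_i^2,\ \rho^{2^i/8}\}.$$

Fix a large $i_0$ with $C_3\eta_{i_0}<1$ and $C_3^2\rho^{2^{i_0}/16}\le1$. Choose $\chi\in[\rho^{1/32},1)$ such that $C_3\eta_{i_0}\le\chi^{2^{i_0}}$. For $i\ge i_0$,

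$$C_3\eta_{i+1}\le\max\{(C_3\eta_i)^2,\ \chi^{2^{i+1}}\},$$

so by induction $C_3\eta_i\le\chi^{2^i}$. For $2^i<k\le2^{i+1}$ we obtain $\varepsilon_k\le\eta_i\le\chi^{k/2}/C_3$. This proves (b).

The final assertion follows from (6), which gives $\mu_k^2=O(\varepsilon_k)$, and from Lemma 3(e). ∎

The proof explains the two parts of the schedule $\mathcal K$. Preparing a long step takes $O(\log(1/\varepsilon_k))$ short steps. If the long step reduces the error by a fixed factor, the squares in $\mathcal K$ yield the root-exponential rate. If it squares the error, as in (25), the powers of 2 yield the linear rate.

## 6 Slow convergence with the original stepsizes

On the unit simplex in $\Re^3$, consider

$$f(x)=-\tfrac12(x_1-x_2)^2-x_3.\tag{26}$$

Its only stationary point is the maximizer $(\frac12,\frac12,0)^T$, with value 0. This point is strictly complementary and satisfies (7). By Theorem 2, our rule converges linearly from every starting point. With the stepsizes of [12], the iterates can instead follow the Frank–Wolfe zigzag studied by Canon and Cullum [4].

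**Theorem 3** *Apply the SPRG method to (26), using either exact line search at every iteration, or the Armijo stepsize at every iteration with $2\beta(1-\sigma)\ge1$. Then there exist $x^0\in X$ and $c>0$ such that $-f(x^k)\ge c/(k+1)$ for all $k$.*

**Proof.** For exact line search, put $s=1$ and $\sigma=1/4$. In both cases $\sigma<1/2$. Write $u:=|x_1-x_2|$ and $z:=x_3$. We show that an iteration preserves the conditions

$$0<z\le s\sigma^2/16,\qquad u\le2z/\sigma,\qquad\min\{r_1,r_2\}\le0.\tag{27}$$

By symmetry, assume $x_1\ge x_2$. Then

$$r=(z+u^2-u,\ \ z+u^2+u,\ \ z+u^2-1)^T.$$

In particular, (27) holds when $z>0$ is small and $u=2z$; let $x^0$ be such a point.

Under (27), $r_3\le r_1\le0<r_2\le2u$. Hence $d=r_2(v-x)$ with $v=(0,1,0)^T$. In terms of $\theta:=\alpha r_2$, the feasible steps are $\theta\in[0,1]$, and

$$f(x+\alpha d)-f(x)=\theta r_2-\tfrac12\theta^2(1+u)^2.$$

This is maximized at $\theta^*:=r_2/(1+u)^2$, and (5) is equivalent to $\theta\le2(1-\sigma)\theta^*$. Since $2\theta^*\le4u\le8z/\sigma\le s\sigma/2$, the first Armijo trial $\theta=s$ is rejected. For either stepsize rule, therefore,

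$$\theta^*\le\theta\le2(1-\sigma)\theta^*\le8z/\sigma\le\sigma/2.$$

Let primes denote values at the next iterate. Then $z'=(1-\theta)z$ and $r_2'=(1-\theta)(r_2-\theta(1+u)^2)\le0$. Since $\theta^*(1+u)=u+z/(1+u)$,

$$u'=\theta(1+u)-u\le(1-2\sigma)u+2z\le2(1-\sigma)z/\sigma\le2z'/\sigma.$$

So (27) is preserved. Finally,

$$\frac1{z'}-\frac1z=\frac{\theta}{(1-\theta)z}\le\frac{16}\sigma.$$

Hence $-f(x^k)\ge x_3^k\ge(1/x_3^0+16k/\sigma)^{-1}$. ∎

## 7 Conclusions and future directions

Tseng's rate theorem cannot be strengthened to linear convergence for the full range of Armijo parameters that it allows. With the stepsizes of Section 3, the same directions converge linearly for every quadratic program on the simplex. Under Assumption 4 they converge at least root-exponentially, and linearly in the situations listed in Theorem 2(b).

Several questions remain open. For $m>1$, a basic variable can block the step $1/(ep^k)$, and we do not know whether a linear rate holds for all quadratic programs. For objectives satisfying Assumption 3 but not Assumption 4, we have only retained the known rates. Theorem 3 does not cover the values $\beta=0.5$, $\sigma=0.1$ used in the experiments of [12]. Our constants are not explicit, and we have not tested the rule numerically.
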